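# A $(3/2+\varepsilon)$-approximation for the $k$-center problem in $\mathbb{R}^d$ in almost single-exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Euclidean $k$-center problem asks for the smallest radius $r^*$ such that $k$ balls of that radius cover a given set of $n$ points in $\mathbb{R}^d$. Factor 2 is achievable in polynomial time. For arbitrary $d$, the fastest fixed-parameter algorithms known to us for any constant factor below 2 are the core-set approximation schemes, which take time $2^{O(k\log k)}nd$.

For every fixed $\varepsilon>0$ we give a deterministic $(3/2+\varepsilon)$-approximation that uses $k$ balls and runs in time $2^{O(k\log\log k)}nd$ in any dimension. With $k+k/\log k$ balls, the factor drops to $\sqrt2+\varepsilon$. Under the Exponential Time Hypothesis no approximation scheme is this fast: already factor $1.007$ cannot be achieved in time $2^{o(k\log k)}(nd)^{O(1)}$.

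## 1 Introduction

Let $P\subset\mathbb{R}^d$ be a set of $n$ points. In the *Euclidean $k$-center problem* we look for $k$ balls, centered anywhere in $\mathbb{R}^d$, that cover $P$ and have the least possible common radius $r^*$. Gonzalez [10] gave a 2-approximation in time $O(ndk)$, and Feder and Greene [9] showed that factor $1.82$ is NP-hard already in the plane. It is therefore natural to ask how quickly the running time must grow with $k$ for smaller factors. For fixed $d$ there are approximation schemes that are subexponential in $k$ [1, 6], and Blank et al. [8] proved nearly matching conditional lower bounds. These schemes lose their advantage when $d$ is large.

For arbitrary $d$, Bădoiu et al. [5] introduced the following method. Maintain an estimate of each optimal center, pick an uncovered point, guess the cluster it belongs to, and improve the estimate of that cluster. Bădoiu and Clarkson [4] showed that $O(1/\varepsilon)$ improvements per cluster suffice, which yields a $(1+\varepsilon)$-approximation in time $2^{O((k\log k)/\varepsilon)}nd$. Every guess has $k$ possible outcomes, so the exponent is of order $k\log k$ even for factor $1.99$. To our knowledge, this order has not been improved for any constant factor below 2.

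Kim and Schwarzwald [12] replaced the core-sets by a gradient step based on an observation of Kim and Ahn [11], and stated a running time of $O(nd\,k\,2^{k/\varepsilon})$. Their algorithm also makes up to $k\lfloor 2/\varepsilon\rfloor$ guesses with $k$ outcomes each, so their argument supports only the bound $k^{O(k/\varepsilon)}nd$. This leaves open whether the cost of guessing can really be reduced.

We show that the answer depends on the approximation factor. For fixed $\varepsilon>0$, factor $3/2+\varepsilon$ needs only $O(\log\log k)$ guessed bits per cluster, and hence time $2^{O(k\log\log k)}nd$ (Theorem 2.1). With $k/\log k$ additional balls the same holds for factor $\sqrt2+\varepsilon$ (Theorem 2.8). For factor $1.007$, an exponent $o(k\log k)$ would refute the Exponential Time Hypothesis (ETH) (Theorem 2.9). In particular, under ETH no algorithm has the running time stated in [12].

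Besides the guessing method of [4, 5] and the step of [11, 12], we use the perceptron potential [14], the conversion of a mistake bound into a small set of experts [7], its application to sampling against an adaptive adversary [3], and a potential in the style of online set cover [2]. We prove the versions that we need.

## 2 An Algorithm for the Euclidean k-center problem

The main part of this section is devoted to the following theorem. We work in the real RAM model, assume $k\ge4$, and write $\log$ for the binary logarithm.

▶ **Theorem 2.1.** *For every fixed $\varepsilon>0$ there is a deterministic algorithm that, given $n$ points in $\mathbb{R}^d$ and an integer $k\geq 4$, covers the points by at most $k$ balls of radius at most $(3/2+\varepsilon)r^*$ in time $2^{O(k\log\log k)}nd$. The constant in the exponent is $\varepsilon^{-O(\log(1/\varepsilon))}$ and does not depend on $d$.*

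We write $B(c,r)$ for the closed ball with center $c$ and radius $r$, $|x|$ for the Euclidean norm and $\langle x,y\rangle$ for the inner product. Let $0<\varepsilon\le1/10$ and

$$M=\lceil 16/\varepsilon^2\rceil,\qquad L=\lceil(4/\varepsilon)^{\log M}\rceil,\qquad K=Lk .$$

Assume for now that $k$ unit balls cover $P$. Our aim is a cover by $k$ balls of radius $3/2+3\varepsilon$. For the analysis, fix a partition of $P$ into $k$ *clusters*, each contained in a unit ball, and let $c_p$ be the center of the ball of the cluster that contains $p$.

The algorithm selects some points of $P$ as *seeds*. It may select several seeds in one cluster without knowing that they belong together. Each seed $s$ carries two estimates of $c_s$.

- The point $m_s$ comes with a bound $\beta_s\le 1$ on its error. It defines the *cell* $B(m_s,\sqrt2+\varepsilon-\beta_s)$. If the bound is correct, the cell lies in $B(c_s,\sqrt2+\varepsilon)$.
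- The point $g_s$ serves as a filter. We call $s$ a *candidate* for a point $p$ if

$$\langle p-s,\;p-g_s\rangle\le 2+\varepsilon. \tag{1}$$

The idea is to guess the cluster of an uncovered point only among its candidates. If none of them is in the right cluster, the point becomes a new seed. This will happen at most $L$ times per cluster, so a dynamic program over subsets can combine the cells into $k$ balls at the end.

Such a guess is cheap if the list of candidates is short. To deal with long lists, we *mark* about $K/\log K$ seeds. The ball spent on the cluster of a marked seed $s$ is aimed at the midpoint

$$y_s=(s+c_s)/2$$

instead of $c_s$. With radius $3/2$ it still covers that cluster, and it also reaches points of other clusters around $s$. We keep an estimate $z_s$ of $y_s$ and call $B(z_s,3/2+3\varepsilon)$ a *large ball*. Since there are few large balls, we can afford $O(\log k)$ bits for each of their updates. We will see that a point with a long list either helps to improve a large ball or reveals an error in more than half of the filters on its list.

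We first present the algorithm with an oracle and remove the oracle afterwards.

---

**Algorithm 1** SeededCenters

**Input:** A set $P\subset\mathbb{R}^d$ and an oracle.
**Output:** Balls of radius $3/2+3\varepsilon$ that cover $P$.

```
S ← ∅ (active seeds);  W ← ∅ (marked seeds)
while some point of P lies in no cell of a seed in S and in no large ball do
    p ← the first such point
    C ← the seeds in S that are candidates for p
    execute one of the following, as chosen by the oracle:
      Pull(s), s ∈ W:     z_s ← z_s + (ε/8)(p − z_s)
      Correct(F), F ⊆ C:  g_s ← g_s − (ε/9)(p − s) for all s ∈ F
      Assign(s), s ∈ C:   m_s ← m_s + (ε/8)(p − m_s);  β_s² ← β_s² − ε²/16
      Create:             add p to S with m_p ← p, g_p ← p, β_p ← 1
                          if the oracle marks p then
                              add p to W with z_p ← p
                              remove from S the seeds listed by the oracle
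cover the cells of S by the procedure of Lemma 2.6
return the resulting balls together with the large balls
```

---

We begin with two tools. The first is a fixed-step form of the gradient step of [11, 12]. The second decides which seeds are marked.

▶ **Lemma 2.2.** *Let $|m-c|\le\beta$, $|p-c|\le R$ and $|p-m|\ge\ell$, where $0\le\ell\le2$ and $\beta^2+\ell^2\ge R^2+\varepsilon$. Then $m'=m+(\varepsilon/8)(p-m)$ satisfies $|m'-c|^2\le\beta^2-\varepsilon^2/16$.*

**Proof.** With $\alpha=\varepsilon/8$ we have

$$
\begin{aligned}
|m'-c|^2&=(1-\alpha)|m-c|^2+\alpha|p-c|^2-\alpha(1-\alpha)|p-m|^2\\
&\le\beta^2-\alpha(\beta^2+\ell^2-R^2)+\alpha^2\ell^2\\
&\le\beta^2-\varepsilon^2/8+\varepsilon^2/16 .
\end{aligned}
$$

◀

▶ **Lemma 2.3.** *Let $1\le R\le2$, $0<q\le1/2$ and $K\ge2$. Suppose that at most $K$ points $y_1,y_2,\ldots\in\mathbb{R}^d$ arrive one by one, each possibly depending on all earlier decisions. There are an integer $N=O(\varepsilon^{-2}q^{-1}\log K)$ and a deterministic rule that decides on arrival whether to mark a point, with the following properties.*

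1. *At most $1+2qK$ points are marked.*
2. *At all times and for every $p\in\mathbb{R}^d$, if $B(p,R+\varepsilon)$ contains no marked point, then fewer than $N$ of the points lie in $B(p,R)$.*

**Proof.** An *expert* is a rule that answers yes or no for $y_t$ as a function of $y_1,\ldots,y_t$. We first construct a small set $E$ of experts, independent of the sequence, with the following property.

(∗) For every sequence and every $p$ such that $B(p,R)$ contains a point of the sequence, some expert says yes to all points in $B(p,R)$ and no to all points outside $B(p,R+\varepsilon)$.

An expert is given by an index $t_0\le K$ and a set $X$ of at most $D=\lceil1300/\varepsilon^2\rceil$ indices. Hence $|E|\le(K+1)^{D+1}$. The expert says no before time $t_0$. From time $t_0$ on, it uses coordinates with origin $y_{t_0}$ and maintains a vector $\hat w\in\mathbb{R}^{d+1}$, initially zero.

If $|y_t|>4$, it says no. Otherwise let $\phi=(-2y_t,1)$, so that $|\phi|^2\le65$. The *tentative* answer is yes if and only if

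$$|y_t|^2+\langle\hat w,\phi\rangle\le\tfrac12\big(R^2+(R+\varepsilon)^2\big).$$

If $t\notin X$, the expert gives the tentative answer. If $t\in X$, it gives the opposite answer. It then adds $\varepsilon\phi/65$ to $\hat w$ if the tentative answer was yes, and subtracts this vector if it was no.

To prove (∗), let $t_0$ be the first index with $y_{t_0}\in B(p,R)$. Build $X$ in order of time from the indices at which the tentative answer violates (∗). In the chosen coordinates $|p|\le2$, so no point with $|y_t|>4$ lies in $B(p,R)$. The vector $w=(p,|p|^2)$ satisfies $|w|^2\le20$ and

$$|y_t-p|^2=|y_t|^2+\langle w,\phi\rangle .$$

The threshold differs from both $R^2$ and $(R+\varepsilon)^2$ by at least $\varepsilon$. A wrong yes therefore implies $\langle\hat w-w,\phi\rangle<-\varepsilon$, and a wrong no implies $\langle\hat w-w,\phi\rangle>\varepsilon$. In both cases the update decreases $|\hat w-w|^2$ by at least $2\varepsilon^2/65-\varepsilon^2/65$. Hence $|X|\le D$, which proves (∗).

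Now call an expert *alive* if it has not said yes to a marked point. Let $a_e$ be the number of yes answers of expert $e$. After $t$ arrivals, of which $b$ were marked, put

$$\Phi=\sum_{e\text{ alive}}(1-q)^{-a_e}+|E|\,2^b(1+q)^{-t}.$$

If the next point were marked with probability $q$, each term would keep its value in expectation. So one of the two decisions does not increase $\Phi$, and the rule takes such a decision. Thus $\Phi\le2|E|$ at all times.

The last term gives $2^b\le2(1+q)^K$, which proves the first claim. The sum shows that every alive expert has $a_e\le q^{-1}\ln(2|E|)$. Let $N$ be the least integer above this bound. If $B(p,R+\varepsilon)$ contains no marked point and $B(p,R)$ contains a point of the sequence, then the expert from (∗) is alive. This proves the second claim. ◀

We can now specify the oracle. It applies Lemma 2.3, with $R=3/2+\varepsilon$ and $q=1/\log K$, to the points $y_s$ of the first $K$ seeds in order of creation. Lemma 2.5 will show that there are no further seeds. Note that $N=O(\varepsilon^{-2}\log^2K)$.

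Call a candidate $s$ for $p$ *false* if

$$\langle p-s,\;p-c_s\rangle>2+2\varepsilon. \tag{2}$$

Given the uncovered point $p$ and its list $C$, the oracle uses the first rule that applies.

1. If some $s\in W$ has $|p-y_s|\le3/2+2\varepsilon$, it chooses Pull$(s)$.
2. If $|C|\ge2N$, it chooses Correct$(F)$, where $F$ is the set of false candidates.
3. If some $s\in C$ lies in the cluster of $p$, it chooses Assign$(s)$.
4. Otherwise it chooses Create. It marks $p$ if the rule of Lemma 2.3 marks $y_p$. In that case it lists all seeds in the cluster of $p$, including $p$, for removal from $S$.

If the cluster of $p$ contains a marked seed $s$, then $|p-y_s|\le|p-c_s|+|c_s-y_s|\le3/2$, and rule 1 applies. So a cluster receives no new seeds once it has a marked one. In particular, the marked seeds lie in different clusters, and $S$ consists exactly of the seeds of the remaining clusters.

The next four lemmas describe the run with this oracle.

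▶ **Lemma 2.4.** *Every seed $s$ satisfies $|m_s-c_s|\le\beta_s$ and $|g_s-c_s|\le1$ at all times. Each of $m_s$ and $z_s$ is updated at most $M$ times, and $g_s$ is updated at most $M-1$ times.*

**Proof.** Both inequalities hold when $s$ is created.

In Assign$(s)$ we have $|p-c_s|\le1$. Since $p$ lies outside the cell of $s$, we also have $|p-m_s|>\ell:=\sqrt2+\varepsilon-\beta_s$. Moreover,

$$\beta_s^2+\ell^2\ge(\sqrt2+\varepsilon)^2/2\ge1+\varepsilon .$$

By Lemma 2.2 the reduced value of $\beta_s^2$ is again an upper bound on $|m_s-c_s|^2$. It starts at $1$, so there are at most $16/\varepsilon^2$ such updates.

In Pull$(s)$ we apply Lemma 2.2 with $c=y_s$, $\beta=|z_s-y_s|$, $R=3/2+2\varepsilon$ and $\ell=3/2+3\varepsilon$. The quantity $|z_s-y_s|^2$ starts at no more than $1/4$ and drops by at least $\varepsilon^2/16$ in each update.

Finally, let $s$ be a false candidate. We have $|g_s-s|\le|g_s-c_s|+|c_s-s|\le2$. Hence (1) gives $|p-s|^2\le2+\varepsilon+2|p-s|$, and so $|p-s|\le3$. Subtracting (1) from (2) yields $\langle p-s,g_s-c_s\rangle>\varepsilon$. The correction therefore decreases $|g_s-c_s|^2$ by at least $2\varepsilon^2/9-\varepsilon^2/9$. This preserves the second inequality and happens at most $9/\varepsilon^2\le M-1$ times. ◀

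If $g_s$ were always equal to $s$, the seeds of a cluster would have pairwise distances above $\sqrt{2+\varepsilon}$, and Rankin's bound [15] would limit their number. But corrections are caused by points of other clusters, and they can make a seed reject points of its own cluster. The following lemma shows that this does only bounded harm.

▶ **Lemma 2.5.** *Every cluster receives at most $L$ seeds.*

**Proof.** Move the center of the cluster to the origin. Let $s_1,\ldots,s_H$ be its first $H\ge2$ seeds in order of creation, so $|s_i|\le1$.

Let $i<j$, and let $g$ be the value of $g_{s_i}$ when $s_j$ is created. At that time $s_i$ is active and rule 3 does not apply. Thus

$$2+\varepsilon<\langle s_j-s_i,\,s_j-g\rangle=|s_j|^2-\langle s_j,s_i+g\rangle+\langle s_i,g\rangle .$$

Write $g=s_i+e$. Since $|g|\le1$, we have $\langle s_i,g\rangle\le1-|e|^2/2$. It follows that

$$2\langle s_i,s_j\rangle<-\varepsilon-\langle s_j,e\rangle-|e|^2/2. \tag{3}$$

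For an interval $J$ of indices, let $v_J$ be the mean of the points $s_j$ with $j\in J$. By Lemma 2.4, for each $i$ the indices after $i$ split into at most $M$ intervals on which $e$ is constant. Let $J$ be any subinterval of one of them. Summing (3) over $J$ and using $-\langle v_J,e\rangle-|e|^2/2\le|v_J|^2/2$, we obtain

$$2\sum_{j\in J}\langle s_i,s_j\rangle\le|J|\left(\tfrac12|v_J|^2-\varepsilon\right). \tag{4}$$

Put $\gamma=1/\log M$, so that $\gamma\le1/4$ and $M^\gamma=2$. We show by induction on $h$ that every interval $I$ of length $h$ satisfies

$$h^2|v_I|^2\le h^{2-\gamma}-\varepsilon\binom h2. \tag{5}$$

This is clear for $h=1$. Let $h\ge2$, and consider an index $i\in I$ that is followed by $t\geq 1$ indices of $I$. These split into at most $M$ intervals $J$ to which (4) applies. Each is shorter than $I$, so the induction hypothesis gives $|v_J|^2\le|J|^{-\gamma}$. By concavity,

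$$\sum_J|J|^{1-\gamma}\le M^\gamma t^{1-\gamma}=2t^{1-\gamma}.$$

The sum of (4) over these intervals is therefore at most $t^{1-\gamma}-\varepsilon t$. Expanding the square gives

$$h^2|v_I|^2=\sum_{i\in I}|s_i|^2+2\sum_{\substack{i,j\in I\\ i<j}}\langle s_i,s_j\rangle\le h+\sum_{t=1}^{h-1}t^{1-\gamma}-\varepsilon\binom h2 .$$

To obtain (5), it remains to check that $h+\sum_{t<h}t^{1-\gamma}\le h^{2-\gamma}$. For $h=2$ this follows from $3\le2^{7/4}$. When $h\ge2$ increases by one, the left side grows by $1+h^{1-\gamma}$ and the right side by at least $(2-\gamma)h^{1-\gamma}$. The latter is larger, because $(1-\gamma)h^{1-\gamma}\ge\frac34\cdot2^{3/4}>1$.

Finally, apply (5) to all $H$ seeds. Its left side is nonnegative, so

$$\varepsilon H^2/4\le\varepsilon\binom H2\le H^{2-\gamma}.$$

Hence $H\le(4/\varepsilon)^{1/\gamma}\le L$. ◀

▶ **Lemma 2.6.** *Given at most $K$ active seeds, one can cover their cells by balls of radius $\sqrt2+2\varepsilon$ in time $O(3^K+2^KKd/\varepsilon^2)$. In the run with the oracle above, the procedure uses at most $k-|W|$ balls.*

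**Proof.** We test every nonempty set $T\subseteq S$ as follows. Start with $z=m_s$ for some $s\in T$. As long as some $s\in T$ has $|z-m_s|>\beta_s+\varepsilon$, replace $z$ by its nearest point in $B(m_s,\beta_s)$. Accept $T$ if this stops after at most $1/\varepsilon^2$ replacements. In that case $B(z,\sqrt2+2\varepsilon)$ contains all cells of $T$.

Single seeds are always accepted. A dynamic program over the subsets of $S$ finds a partition of $S$ into the fewest accepted sets in time $O(3^K)$. We return one ball for each part.

Suppose that $T$ is the set of seeds of one cluster, with center $c$. By Lemma 2.4, all balls $B(m_s,\beta_s)$ with $s\in T$ contain $c$. Initially $|z-c|\le1$. Each replacement projects $z$ onto a convex set containing $c$ and moves it by more than $\varepsilon$, so it decreases $|z-c|^2$ by more than $\varepsilon^2$. Thus $T$ is accepted. The seeds in $S$ come from at most $k-|W|$ clusters, which proves the second claim. ◀

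▶ **Lemma 2.7.** *The run terminates, and all answers of the oracle together can be encoded in $O(K(L+M\log N))$ bits.*

**Proof.** By Lemma 2.5 there are at most $K$ seeds. By Lemma 2.3 we have $|W|\le1+2K/\log K$, and so $|W|\log K\le3K$.

Consider a round in which rule 2 is used. Rule 1 does not apply, so $B(p,3/2+2\varepsilon)$ contains no point $y_s$ with $s\in W$. By Lemma 2.3, fewer than $N$ seeds satisfy $|p-y_s|\le3/2+\varepsilon$. Every candidate that is not false is among these, because

$$|p-y_s|^2=\langle p-s,\,p-c_s\rangle+\tfrac14|s-c_s|^2\le\tfrac94+2\varepsilon\le\left(\tfrac32+\varepsilon\right)^2. \tag{6}$$

As $|C|\ge2N$, more than half of the candidates are false. In particular, every round creates a seed or performs an update. By Lemma 2.4 there are $O(MK)$ rounds.

Two bits per round specify the instruction. Its arguments are encoded as follows.

- **Pull** occurs at most $M|W|$ times and needs $O(\log K)$ bits each time. This is $O(MK)$ bits in total.
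- **Correct** needs $|C|\le2|F|$ bits. The sizes $|F|$ add up to at most $MK$, so this is again $O(MK)$ bits.
- **Assign** occurs at most $MK$ times, and only when $|C|<2N$. It needs $O(MK\log N)$ bits in total.
- **Create** needs one bit for the marking decision, and $O(L\log K)$ more bits if the seed is marked. This is $O(LK)$ bits in total. ◀

**Proof of Theorem 2.1.** Let $\Lambda$ be the bound from Lemma 2.7. By the choice of the parameters,

$$\Lambda=\varepsilon^{-O(\log(1/\varepsilon))}\,k\log\log k .$$

We run SeededCenters once for each string of $\Lambda$ bits and read the answers of the oracle from that string. A run is abandoned if the bits are used up, an instruction is invalid, some $\beta_s^2$ becomes negative, or more than $K$ seeds are created.

Every completed run returns a cover of $P$ by balls of radius at most $3/2+3\varepsilon$, whatever the answers were. If $k$ unit balls cover $P$, then one of the strings encodes the oracle above, and by Lemma 2.6 its run returns at most $k$ balls. A run has at most $\Lambda$ rounds of $O(Knd)$ time each, followed by one call to Lemma 2.6. The total time is $2^{O(\Lambda)}nd$.

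It remains to find the scale. The algorithm of Gonzalez [10] gives a value $r_0\in[r^*,2r^*]$ in time $O(ndk)$. If $r_0=0$, we are done. Otherwise we try each of the values $r_0(1+\varepsilon)^{-i}$ with $0\le i\le\lceil\log_{1+\varepsilon}2\rceil$ as the unit of length. Among all covers with at most $k$ balls, we keep one of least radius. One of the values lies in $[r^*,(1+\varepsilon)r^*]$, so this radius is at most

$$(3/2+3\varepsilon)(1+\varepsilon)r^*\le(3/2+5\varepsilon)r^* .$$

Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ◀

### 2.1 Extension to a few additional balls

The factor $3/2$ arises because a large ball has two tasks: it covers its own cluster and it serves the surroundings of a marked seed. If the second task is given to an additional ball, the algorithm becomes simpler and the factor improves.

▶ **Theorem 2.8.** *Given $n$ points in $\mathbb{R}^d$, $k\ge4$ and $0<\varepsilon\le1/10$, one can deterministically compute a cover by at most $k+k/\log k$ balls of radius at most $(\sqrt2+\varepsilon)r^*$ in time*

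$$2^{O(k\varepsilon^{-3}\log(\varepsilon^{-1}\log k))}\,nd .$$

*Here $r^*$ is the optimal radius for $k$ balls.*

**Proof.** Use only Assign and Create, and never remove a seed from $S$. Then $g_s=s$ throughout, so $s$ is a candidate for $p$ exactly if $|p-s|^2\le2+\varepsilon$. Put $K=\lfloor3k/\varepsilon\rfloor$. Apply Lemma 2.3 to the seeds themselves, with $R=\sqrt2+\varepsilon$ and $q=\varepsilon/(12\log k)$. The large ball of a marked seed $s$ is now the fixed ball $B(s,\sqrt2+2\varepsilon)$. The oracle uses rules 3 and 4.

Relative to the center of their cluster, any two seeds of that cluster have inner product below $-\varepsilon/2$. If there are $h$ of them, the squared length of their sum is at most $h-h(h-1)\varepsilon/2$. Hence $h\le1+2/\varepsilon$, and there are at most $K$ seeds in total. The number of large balls is at most $1+2qK\le k/\log k$.

A point outside all large balls has fewer than $N$ candidates by Lemma 2.3. As in Lemma 2.4, each seed is updated at most $M$ times. The answers therefore take $O(MK\log N)$ bits, where $\log N=O(\log(\varepsilon^{-1}\log k))$.

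The procedure of Lemma 2.6 covers all cells by at most $k$ balls of radius $\sqrt2+2\varepsilon$. We enumerate the answers, find the scale and rescale $\varepsilon$ as before. ◀

### 2.2 A lower bound for factors close to 1

The running time of Theorem 2.1 is unlikely to be attainable for every constant factor above 1.

We use the following result of Lokshtanov, Marx and Saurabh [13] on Bipartite Permutation Independent Set. Let $k=2h$, $I_1=\{1,\ldots,h\}^2$ and $I_2=\{h+1,\ldots,k\}^2$. The input is a graph on $\{1,\ldots,k\}^2$ in which every edge joins $I_1$ to $I_2$. Unless ETH fails, one cannot decide in time $2^{o(k\log k)}$ whether there is a permutation $\pi$ such that the pairs $(i,\pi(i))$ form an independent subset of $I_1\cup I_2$.

▶ **Theorem 2.9.** *Unless ETH fails, the Euclidean $k$-center problem with $d$ as part of the input has no deterministic $1.007$-approximation running in time $2^{o(k\log k)}(nd)^{O(1)}$.*

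**Proof.** Let $e_1,\ldots,e_k,f_1,\ldots,f_k,u,w$ be the standard basis of $\mathbb{R}^{2k+2}$. The set $P$ consists of the following $O(k^4)$ points:

- $a_i=8e_i+2u+2w$ and $b_j=4f_j-2u-2w$ for $1\le i,j\le k$;
- $8e_i-2f_j+2u$ for every pair $(i,j)\notin I_1\cup I_2$;
- $4e_i+4e_{i'}-2f_j-2f_{j'}$ for every edge between $(i,j)\in I_1$ and $(i',j')\in I_2$.

Let $c_{il}=4e_i+2f_l$. This is the midpoint of $a_i$ and $b_l$, and it has squared distance $28$ from both. Direct computation gives the following squared distances.

- The point of a pair $(i,j)$ has squared distance $28$ from $c_{il}$ if $l\ne j$. Its squared distance from every other $c_{i''l}$ is at least $36$.
- The point of an edge has squared distance $28$ from $c_{il}$ and $c_{i'l}$ if $l\notin\{j,j'\}$. Its squared distance from every other $c_{i''l}$ is at least $36$.

Suppose that $\pi$ is a solution, and take the centers $c_{i\pi(i)}$ with radius $\sqrt{28}$. They cover all $a_i$, all $b_j$ and all points of pairs. For an edge we have $\pi(i)\ne j'$ and $\pi(i')\ne j$, because $\pi$ stays within $I_1\cup I_2$. By independence, $\pi(i)\ne j$ or $\pi(i')\ne j'$. So the point of the edge is covered too.

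Conversely, suppose that $k$ balls of radius less than $16/3$ cover $P$. The points $a_i$ have pairwise distance $\sqrt{128}>32/3$, so each ball contains exactly one of them. If the ball of $a_i$ contains $b_l$, then by the parallelogram law its center is at distance less than

$$\sqrt{(16/3)^2-28}=2/3$$

from $c_{il}$. Since $|c_{il}-c_{il'}|=2\sqrt2$ for $l\ne l'$, no ball contains two of the points $b_l$. The balls therefore define a permutation $\pi$.

Every point of $P$ is at distance less than $16/3+2/3=6$ from some $c_{i\pi(i)}$. The points of the pairs now force $(i,\pi(i))\in I_1\cup I_2$ for all $i$, and the points of the edges force independence. So $\pi$ is a solution.

As $16/(3\sqrt{28})>1.007$, a $1.007$-approximation distinguishes the two cases. ◀

## 3 Conclusion

For every fixed $\varepsilon>0$, the Euclidean $k$-center problem in arbitrary dimension has a $(3/2+\varepsilon)$-approximation running in time $2^{O(k\log\log k)}nd$. Under ETH, the exponent $k\log k$ of the classical schemes is optimal for constant factors close to 1. The infimum of the factors achievable in time $2^{o(k\log k)}(nd)^{O(1)}$ thus lies between $1.007$ and $3/2$ under ETH, and we do not know its value.

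The constant in our exponent is large, so the improvement is asymptotic. We also leave open whether the factor $\log\log k$ can be removed, and whether some constant factor below 2 can be achieved in polynomial time.

## References

1. Pankaj K. Agarwal and Cecilia M. Procopiuc. Exact and approximation algorithms for clustering. *Algorithmica*, 33(2):201–226, 2002.
2. Noga Alon, Baruch Awerbuch, Yossi Azar, Niv Buchbinder, and Joseph Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370, 2009.
3. Noga Alon, Omri Ben-Eliezer, Yuval Dagan, Shay Moran, Moni Naor, and Eylon Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *Proceedings of STOC*, 2021.
4. Mihai Bădoiu and Kenneth L. Clarkson. Smaller core-sets for balls. In *Proceedings of SODA*, pages 801–802, 2003.
5. Mihai Bădoiu, Sariel Har-Peled, and Piotr Indyk. Approximate clustering via core-sets. In *Proceedings of STOC*, pages 250–257, 2002.
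6. Sayan Bandyapadhyay, Zachary Friggstad, and Ramin Mousavi. Parameterized approximation algorithms for $k$-center clustering and variants. In *Proceedings of AAAI*, 2022. arXiv:2112.10195.
7. Shai Ben-David, Dávid Pál, and Shai Shalev-Shwartz. Agnostic online learning. In *Proceedings of COLT*, 2009.
8. Lotte Blank, Karl Bringmann, Parinya Chalermsook, Karthik C. S., Benedikt Kolbe, Hung Le, and Geert van Wordragen. Fine-grained complexity of continuous Euclidean $k$-center. arXiv:2603.28265, 2026.
9. Tomás Feder and Daniel H. Greene. Optimal algorithms for approximate clustering. In *Proceedings of STOC*, pages 434–444, 1988.
10. Teofilo F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.
11. Sang-Sub Kim and Hee-Kap Ahn. An improved data stream algorithm for clustering. In *LATIN 2014: Theoretical Informatics*, pages 273–284, 2014.
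12. Sang-Sub Kim and Barbara Schwarzwald. A $(1+\varepsilon)$-approximation for the minimum enclosing ball problem in $\mathbb{R}^d$. In *36th European Workshop on Computational Geometry*, 2020.
13. Daniel Lokshtanov, Dániel Marx, and Saket Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47(3):675–702, 2018.
14. Albert B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.
15. Robert A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2:139–144, 1955.
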